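# Tensor Graphical Model from Scattered Entries: Statistical and Computational Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many randomly located entries of a single tensor normal observation are needed to learn the graph of every mode. We work in the regime where the missing entries cannot be predicted. The answer is governed by the variance correction factor of Lyu et al. That factor divides the effective sample size of their edge test when the tensor is complete, but it multiplies the effective sample size when the entries are scattered. The paper makes two contributions. (i) We determine the minimax rate in max norm. It equals the rate of an oracle that knows the other modes, and it can be polynomially faster than existing guarantees. (ii) With scattered entries, the non-convexity of the problem creates a computational barrier. One polynomial-time sweep from the shortest mode to the longest gains the factors of the modes already visited. For cluster graphs, we prove that no estimator of low coordinate degree improves on this sweep by a polynomial factor, although exhaustive search can.

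## 1 Introduction

Tensor data from recommendation and advertising systems are mostly unobserved. The tensor graphical model of Lyu et al. [16] describes such an array by one conditional independence graph for each mode. They show that a single complete tensor can suffice, and that one pass of alternating minimization matches an oracle that knows the other modes. In their advertisement data, however, over 95% of the entries are missing, and the tensor is completed before the graphs are estimated. This raises the question of how much of one tensor is actually needed.

Let the tensor have dimensions $m_1\le\dots\le m_K$, and put $m=\prod_k m_k$. Each entry is observed with probability $\pi$, so about $M=\pi m$ entries are seen. The usual way to estimate the covariance of two slices is to use the fibers on which both are observed. In mode $k$ there are about $\pi^2m/m_k$ such fibers, and the method has no data once this number falls below one.

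Two entries on different fibers are also informative if the fibers are correlated. Let $\phi_j\asymp m_j\|\Sigma_j\|_F^2/(\operatorname{tr}\Sigma_j)^2$ measure the dependence along mode $j$. Counting such pairs raises the effective sample size for mode $k$ by the factor $\prod_{j\ne k}\phi_j$. Up to constants, this is the variance correction $\varpi^2$ of [16]. To use these pairs one must know which fibers are correlated, so each graph is needed to learn the others.

We determine how much of this gain can be realized. Define
$$
M_{\rm stat}=\max_k\sqrt{\frac{m\,m_k}{\prod_{j\ne k}\phi_j}}\ \ \le\ \ 
M_{\rm sweep}=\max_k\sqrt{\frac{m\,m_k}{\prod_{j<k}\phi_j}}\ \ \le\ \ 
M_{\rm fiber}=\max_k\sqrt{m\,m_k}.
$$
Under the conditions of §3 and §4, the results are as follows.

- The minimax error for the $K$ correlation matrices, in max norm, is of order $M_{\rm stat}\sqrt{\log m}/M$. For cluster graphs, exact recovery needs $M\asymp M_{\rm stat}\sqrt{\log m}$ entries. Knowing the other modes would save only a constant factor.
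- An alternating algorithm started at the identity attains this error in polynomial time once $M\gtrsim M_{\rm sweep}\sqrt{\log m}$. Its first sweep already recovers cluster graphs.
- Polynomially below $M_{\rm sweep}$, estimators of coordinate degree up to $m^c$ predict an edge essentially no better than a constant does.

For example, take a $p\times p\times p^{1.2}$ tensor with every $\phi_k=p^{0.2}$. Predicting the missing entries requires at least order $p^{2.6}$ observations. Up to logarithms, common fibers require $p^{2.2}$, one sweep requires $p^{2.1}$, and the statistical threshold is $p^2$.

### 1.1 Related Work and Contribution

For complete data, one-sample guarantees appear in [23, 16]. Sharp results for the unpenalized likelihood appear in [7, 10]. These results do not address missing entries.

Graphical models with missing values and independent samples are treated in [14]. The closest guarantees for Kronecker covariances are those of Zhou [24], who studies a single masked matrix using common fibers. Applied to the mode-$k$ unfolding, her sample size condition involves $\pi^2(m/m_k)/\prod_{j\ne k}\phi_j$. Our effective sample size is $\pi^2(m/m_k)\prod_{j\ne k}\phi_j$, and we show that it cannot be improved. Her results also cover sub-Gaussian data, unequal sampling rates and operator norms, which ours do not.

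Weighting by the current estimate of the other factor is the power iteration for the nearest Kronecker product [22]. Masak, Rubín and Panaretos [17] use it for many sparsely observed smooth surfaces. Our update is of this type. What is new is its analysis for a single high-dimensional tensor, together with the matching lower bounds. We also borrow the trimming of over-sampled neighborhoods from matrix completion [12].

Computational gaps are known for tensor completion [1] and tensor block models [9], where the signal lies in the mean. The closest phenomenon to ours is due to Even, Giraud and Verzelen [6]. In biclustering a complete matrix, they find that column structure helps a low-degree method only when the columns can themselves be clustered efficiently; see also [15]. We obtain a $K$-step law of this kind for covariance factors under missingness.

Our low-degree proof builds on the cumulant bound of Schramm and Wein [19], the dual certificates of Sohn and Wein [20], and the conditioning argument of [6]. We adapt these to coordinate degree [11, 13] by taking cumulants of likelihood ratios.

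**Notation:** For a matrix $A$, we write $\|A\|_\infty$, $\|A\|_2$ and $\|A\|_F$ for the max, spectral and Frobenius norms, and $|||A|||_\infty$ for the largest absolute row sum. Let $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $[n]=\{1,\dots,n\}$. Put $N_k=m/m_k$, $\phi=\prod_j\phi_j$, $\phi_{-k}=\phi/\phi_k$ and $\phi_{<k}=\prod_{j<k}\phi_j$. The order $K\ge2$ is fixed. Constants $c,C,C_0$ depend only on $K$ and on the constants $L,\alpha$ of §3, and $m$ is taken sufficiently large in terms of these.

**Organization:** §2 gives the model and the estimators. §3 states the upper bounds, §4 the lower bounds, and §5 some limitations. All proofs are in the supplementary material.

## 2 Tensor Graphical Model with Scattered Entries

### 2.1 Preliminary

A cell is an index $a=(a_1,\dots,a_K)\in[m_1]\times\dots\times[m_K]$. The unfolding $\mathcal T_{(k)}$ of a tensor $\mathcal T$ is the $m_k\times N_k$ matrix whose $i$-th row is the slice $\{a:a_k=i\}$. Given matrices $W_j\in\mathbb R^{m_j\times m_j}$, we write $W$ for their Kronecker product, so that $W_{ab}=\prod_j[W_j]_{a_jb_j}$. The product with the $k$-th factor left out is $W_{-k}$.

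### 2.2 Statistical Model

Let $\mathcal T\sim{\rm TN}(0;\Sigma_1,\dots,\Sigma_K)$, the centered Gaussian tensor whose covariance $\Sigma$ is the Kronecker product of the positive definite matrices $\Sigma_k$. Each cell belongs to a set $\mathcal O$ with known probability $\pi$, independently of the other cells and of $\mathcal T$. We observe $\mathcal O$ and $(\mathcal T_a)_{a\in\mathcal O}$.

The targets are the correlation matrices $R_k$ of the $\Sigma_k$. They are free of the scale ambiguity of the factors. The graph of mode $k$ is the off-diagonal support of $R_k^{-1}$.

### 2.3 Estimation

Set $T=1+\lceil2/\alpha\rceil$, $F=2KT+2$ and $q=\pi/F$. We first create $F$ independent masks $\delta$ with i.i.d. Bernoulli$(q)$ entries, all supported in $\mathcal O$. To do this, retain each observed cell with probability $\{1-(1-q)^F\}/\pi$. Give each retained cell $F$ independent Bernoulli$(q)$ variables, conditioned not to be all zero.

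A *fold* consists of a mask $\delta$ and the tensor $\mathcal Y_a=\delta_a(\mathcal T_a+\xi_a)$. The $\xi_a$ are independent standard normal variables that we generate afresh for each fold. All folds come from the same tensor, and this noise limits how much one fold reveals about the next.

Given two folds $\mathcal Y,\mathcal Y'$ and symmetric weight matrices $W_j$, let
$$
\widehat S_k=q^{-2}\,\mathcal Y_{(k)}W_{-k}\,\mathcal Y_{(k)}'^{\top}.\tag{2.1}
$$
For fixed weights, $\mathbb E\widehat S_k=\langle W_{-k},\Sigma_{-k}\rangle\,\Sigma_k$. This is the counterpart of the one-step identity in Theorem 3.1 of [16]. There the best weights are precision matrices, whereas here the weights should resemble covariance matrices. Put $\lambda=1/(4L^2)$ and $\eta(r)=\operatorname{sign}(r)\min\{(|r|-\lambda)_+,1\}$, applied entrywise.

> **Algorithm 1** (Sweeps from the shortest mode to the longest)
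>
> **Input:** the folds and initial weights $W_1,\dots,W_K$.
>
> **For** $t=1,\dots,T$, and within each sweep for $k=1,\dots,K$:
> 1. Compute $\widehat S_k$ from two unused folds and replace it by its symmetric part.
> 2. Set $[\widehat R_k]_{ij}=\operatorname{sign}([\widehat S_k]_{11})\,[\widehat S_k]_{ij}\big/\big|[\widehat S_k]_{ii}[\widehat S_k]_{jj}\big|^{1/2}$. If this is undefined, set $\widehat R_k=I$.
> 3. Set $W_k=\eta(\widehat R_k)$.
>
> **Output:** $\widehat R_1,\dots,\widehat R_K$.

The *identity start* takes $W_k=I$. The algorithm then runs in time polynomial in $m$ and does not need to know the $\phi_k$.

The *global start* is an exhaustive search. Let $\mathcal W_k$ be the set of symmetric $m_k\times m_k$ matrices with entries in $\{0,\pm1\}$ and at most $8L^4\phi_k$ nonzero entries in each row. Let $r_0=\lceil24/\alpha\rceil$. Using the first two folds, maximize
$$
\Phi(W)=q^{-2}\sum_b\mathcal Y'_b\;\mathbf 1\Big\{\sum_{a:W_{ab}\ne0}\delta_a\le r_0\Big\}\sum_aW_{ab}\mathcal Y_a\tag{2.2}
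$$
over $(W_1,\dots,W_K)\in\mathcal W_1\times\dots\times\mathcal W_K$. Here $\delta$ is the mask of $\mathcal Y$.

## 3 Theory of Statistical Optimization

**Condition 3.1 (Dependence Level).** There are numbers $\phi_k\ge1$ and a constant $L\ge1$ such that, for all $k$ and $i$,
$$
1/L\le[\Sigma_k]_{ii}\le1,\qquad |||\Sigma_k|||_\infty\le L\phi_k,\qquad \|\Sigma_k\|_F^2\ge m_k\phi_k/L .
$$

The bounded eigenvalue and bounded complexity conditions of [16] give, after rescaling, the case $\phi_k=1$. Condition 3.1 also allows strong dependence on sparse graphs. An autoregressive chain with correlation length $\ell\in[1,m_k]$ and unknown vertex order has $\phi_k\asymp\ell$. A union of stars with $d$ leaves each and a fixed edge correlation has $\phi_k\asymp d$. No lower bound on eigenvalues is imposed.

**Condition 3.2 (Scattered Sampling).** For a constant $\alpha\in(0,1]$, we have $\pi\phi\le m^{-\alpha}$.

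A larger $\pi$ can be reduced to this case by discarding entries. Under Condition 3.2, completion is impossible even when $\Sigma$ is known. Indeed, given $\mathcal O$, the covariance of the best predictor of $\mathcal T$ has rank at most $|\mathcal O|$ and is dominated by $\Sigma$. On average it therefore explains a fraction at most $\pi m\|\Sigma\|_2/\operatorname{tr}\Sigma\le Cm^{-\alpha}$ of the variance.

The effective sample sizes are
$$
n_k=\pi^2N_k\phi_{-k},\qquad n_k^{<}=\pi^2N_k\phi_{<k},\qquad n_*=\min_kn_k .
$$
Thus $n_*=(M/M_{\rm stat})^2$ and $\min_kn_k^<=(M/M_{\rm sweep})^2$.

### 3.1 Estimation Error from the Identity Start

**Theorem 3.3.** Assume Conditions 3.1 and 3.2, and run Algorithm 1 from the identity start. With probability at least $1-m^{-5}$, the following hold.

(i) If $n_j^<\ge C_0\log m$ for all $j\le k$, then the estimate from the first sweep satisfies
$$\|\widehat R_k-R_k\|_\infty\le C\sqrt{\log m/n_k^<}+m^{-\alpha/4}.$$

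(ii) If $n_j^<\ge C_0\log m$ for all $j\le K$, then the output satisfies
$$
\max_k\|\widehat R_k-R_k\|_\infty\le C\sqrt{\log m/n_*}.\tag{3.1}
$$

Each mode that has been learned multiplies the sample size of all later modes by its own $\phi_j$. A long mode can therefore be learned efficiently even when almost no pair of its slices shares an observed fiber.

### 3.2 Estimation Error from the Global Start

The first mode in a sweep receives no help. The next theorem shows that all modes can support one another at once.

**Theorem 3.4.** Assume Conditions 3.1 and 3.2, and suppose $n_*\ge C_0\log m$. Then Algorithm 1 with the global start satisfies (3.1) with probability at least $1-m^{-5}$.

**Remark 3.5.** An error bound $\|\widehat R_k-R_k\|_\infty\le e$ transfers to the precision matrix by CLIME [5]. Suppose $|||R_k^{-1}|||_\infty\le H$. Let each column of $\widehat\Omega$ have the least $\ell_1$ norm subject to $\|\widehat R_k\widehat\Omega-I\|_\infty\le He$. The true inverse is feasible, so $\|R_k\widehat\Omega-I\|_\infty\le2He$ and $\|\widehat\Omega-R_k^{-1}\|_\infty\le2H^2e$. Thresholding recovers the graph if the nonzero entries exceed $4H^2e$ in absolute value.

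## 4 Statistical and Computational Lower Bounds

In this section $m_1\ge10$ and $\phi_k\le\sqrt{m_k}$ for all $k$. Put $h_k=\lceil m_k/\phi_k\rceil$.

Fix $\rho\in(0,1/2]$. A labeling $z$ of $[m_k]$ defines the *cluster matrix* $(1-\rho)I+\rho\,[\mathbf 1\{z(i)=z(j)\}]_{i,j}$. Its graph is the disjoint union of the cliques formed by equal labels. Let $\mathcal C_k$ consist of the cluster matrices whose clusters have size at most $10\phi_k$ and whose squared cluster sizes sum to at least $m_k\phi_k/10$. These matrices satisfy Condition 3.1 with $L=10/\rho^2$, and their eigenvalues are at least $1/2$.

### 4.1 Lower Bound for the Oracle

**Theorem 4.1.** Fix $k$. Suppose the $\Sigma_j$, $j\ne k$, are known, satisfy Condition 3.1, and have eigenvalues at least $1/L$. Let $A$ be a positive definite correlation matrix of order $\lfloor m_k/2\rfloor$, and let $\tau\in(0,1/2]$. For a pair $e$ of the remaining indices, form $\Sigma_k^e$ from $A\oplus I$ by giving that pair correlation $\tau$. If $\tau^2n_k\le c\log m_k$, then every estimator of $e$ errs with probability at least $1/2$ for some $e$.

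Take $A$ to be a cluster matrix whose $h_k$ labels are used as evenly as possible, and take $\Sigma_j\in\mathcal C_j$ for $j\ne k$. With $\rho=1/2$, all these models satisfy Condition 3.1 for $L=40$. They are $\tau$ apart in max norm. Hence the rate (3.1) is minimax optimal when $L\ge40$ and $\log m_1\asymp\log m$. For any $\rho$, the choice $\tau=\rho$ gives $\Sigma_k^e\in\mathcal C_k$, so the theorem also limits the exact recovery of cluster graphs.

### 4.2 Lower Bound for Low Coordinate Degree

An estimator has *coordinate degree* at most $D$ if it has the form
$$
f=\sum_{U\subseteq\mathcal O,\ |U|\le D}f_{\mathcal O,U}\big((\mathcal T_a)_{a\in U}\big)
$$
with square-integrable summands. This class includes every polynomial of degree $D$ in the observed values, with coefficients that depend arbitrarily on $\mathcal O$.

**Theorem 4.2.** Fix $k\le l\le K$, $\varepsilon\in(0,1]$ and $\rho\le\varepsilon/(800\cdot4^K)$. For $j<k$, let $\Sigma_j\in\mathcal C_j$ be fixed and known. For $j\ge k$, let $\Sigma_j$ be the cluster matrix of labels $z_j(i)$ drawn independently and uniformly from $[h_j]$. Let $x=\mathbf 1\{z_l(1)=z_l(2)\}$. If $n_k^<\le m^{-\varepsilon}$, then every $f$ of coordinate degree $D\le m^{\varepsilon/(8K+48)}$ satisfies
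$$
\mathbb E(f-x)^2\ \ge\ \operatorname{Var}(x)-C_K\,m^{-\varepsilon/2}(\mathbb Ex)^2 ,
$$
where $C_K$ depends only on $K$.

Suppose the sweep reaches a mode $k$ at which $n_k^<$ is polynomially small. By Theorem 3.3(i) it has learned every earlier mode. By Theorem 4.2, no low-degree estimator learns mode $k$ or any later mode, even when it is given the earlier ones. Increasing length is thus an optimal order for the sweep, whatever the values of the $\phi_j$.

**Corollary 4.3.** Let $\Sigma_k\in\mathcal C_k$ for all $k$. Suppose $m_1\ge m^\alpha$, $\phi_k\ge\log m$ for all $k$, and $M_{\rm sweep}\le m^{1-2\alpha}/\phi$.

(i) All $K$ graphs can be recovered exactly with probability at least $1-m^{-5}$ if $M\ge CM_{\rm stat}\sqrt{\log m}$. If $M\le cM_{\rm stat}\sqrt{\log m}$, every method has worst-case error probability at least $1/2$.

(ii) If $M\ge CM_{\rm sweep}\sqrt{\log m}$, one polynomial-time sweep recovers them with probability at least $1-m^{-5}$.

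(iii) If $M\le m^{-\varepsilon/2}M_{\rm sweep}$ and $\rho$ is as in Theorem 4.2, that theorem applies for some $k$. Its random factors lie in the classes $\mathcal C_j$ with probability at least $1-m^{-5}$.

**Remark 4.4.** When all $m_k$ are equal and all $\phi_k$ are equal, $M_{\rm sweep}/M_{\rm stat}=\sqrt{\phi_{-1}}\asymp\varpi$. The correction factor of [16] is then the size of the gap. The gap disappears when the lengths grow quickly enough that $m_{k+1}\ge m_k\phi_k$ for all $k<K$.

## 5 Discussion

For a complete tensor, one alternating pass matches the oracle [16]. With scattered entries the oracle rate is still attainable, but the sweep may need polynomially more entries to get started. Under the bounded eigenvalue condition of [16], our three thresholds agree up to constants. They can separate only under strong dependence along some mode.

Theorem 4.2 is an unconditional bound for a class of estimators. It is evidence of hardness for general polynomial-time algorithms, but it does not prove such hardness. Its proof needs $\rho$ to be a small constant and the clusters to have size at most about $\sqrt{m_k}$. Larger clusters, non-uniform sampling, and the optimal rate beyond Condition 3.2 remain open. We have not optimized the constants or studied the algorithms numerically.

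## References

[1] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.

[3] D. Brillinger. The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.* 21, 1969.

[4] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2006.

[5] T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106, 2011.

[6] B. Even, C. Giraud and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.

[7] C. Franks, R. Oliveira, A. Ramachandran and M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

[8] D. Hanson and F. Wright. A bound on tail probabilities for quadratic forms in independent random variables. *Ann. Math. Statist.* 42, 1971.

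[9] R. Han, Y. Luo, M. Wang and A. Zhang. Exact clustering in tensor block model: statistical optimality and computational limit. *JRSS B* 84, 2022.

[10] H. He and G. Cheng. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

[11] S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell, 2018.

[12] R. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. *IEEE Trans. Inform. Theory* 56, 2010.

[13] D. Kunisky. Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

[14] P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40, 2012.

[15] Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728.

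[16] X. Lyu, W. W. Sun, Z. Wang, H. Liu, J. Yang and G. Cheng. Tensor graphical model: non-convex optimization and statistical inference. arXiv:1609.04522.

[17] T. Masak, T. Rubín and V. Panaretos. Inference and computation for sparsely sampled random surfaces. arXiv:2103.10077.

[18] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

[19] T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. arXiv:2008.02269.

[20] Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

[21] T. Speed. Cumulants and partition lattices. *Austral. J. Statist.* 25, 1983.

[22] C. Van Loan and N. Pitsianis. Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*, 1993.

[23] S. Zhou. Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.* 42, 2014.

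[24] S. Zhou. Concentration of measure bounds for matrix-variate data with missing values. arXiv:2008.03244.

---

# Supplementary Material

§S.1 proves the main theorems, §S.2 proves the key lemmas, and §S.3 lists standard tools.

## S.1 Proof of Main Theorems

Put $c_0=\frac12(2L)^{-K}L^{1-K}$. For $\psi_j\in\{1,\phi_j\}$, we say that a symmetric matrix $W_j$ has *level* $\psi_j$ if

- its entries lie in $[-1,1]$,
- each row has at most $8L^4\psi_j$ nonzero entries, and
- $|\langle W_j,\Sigma_j\rangle|\ge c_0m_j\psi_j$.

The identity has level $1$. For symmetric $\widehat R_j$ we also have
$$
\|\widehat R_j-R_j\|_\infty\le\lambda/2\ \Longrightarrow\ \eta(\widehat R_j)\text{ has level }\phi_j\ \text{ and }\ \langle\eta(\widehat R_j),\Sigma_j\rangle\ge\frac{m_j\phi_j}{2L}.\tag{S.1}
$$
To see this, note that $|\Sigma_j|\le|R_j|\le L|\Sigma_j|$ entrywise. Wherever $\eta(\widehat R_j)$ is nonzero, the entry of $\Sigma_j$ has the same sign and absolute value at least $\lambda/(2L)$. A row therefore has at most $2L^2\phi_j/\lambda=8L^4\phi_j$ nonzero entries. Moreover $|\eta(\widehat R_j)|\ge|\Sigma_j|-2\lambda$ entrywise. The inner product is thus at least $\|\Sigma_j\|_F^2-2\lambda Lm_j\phi_j\ge m_j\phi_j/(2L)$.

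**Proof of Theorem 3.3:** We apply Lemma S.3 to each of the $KT$ updates. The total failure probability is at most $Cm^{-6}$.

For (i), use induction on $k$. Suppose the first $k-1$ estimates have error at most $\lambda/2$. By (S.1), the weights have level $\phi_j$ for $j<k$ and level $1$ for $j>k$. Lemma S.3(a) with $n=n_k^<$ gives the stated bound. This bound is at most $\lambda/2$ when $C_0$ and $m$ are large, so the induction continues.

For (ii), all errors are at most $\lambda/2$ after the first sweep. Since $n_k\ge n_k^<$, the same argument shows that they remain so. Let $E_t$ be the largest error among the estimates of sweep $t$. For $t\ge2$, Lemma S.3(b) gives
$$
E_t\le C\sqrt{\log m/n_*}+m^{-\alpha/4}\max(E_{t-1},E_t).
$$
Hence $E_t\le2C\sqrt{\log m/n_*}+m^{-\alpha/4}E_{t-1}$. As $T-1\ge2/\alpha$, it follows that $E_T\le4C\sqrt{\log m/n_*}+m^{-1/2}$. The last term is absorbed because $n_*\le m$. ∎

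**Proof of Theorem 3.4:** It suffices to show that the global start has levels $\phi_1,\dots,\phi_K$ with probability at least $1-Cm^{-8}$. The preceding proof then applies with $n_k$ in place of $n_k^<$.

Listing the signed nonzero positions in each row gives $|\mathcal W_k|\le(2m_k+1)^{8L^4m_k\phi_k}$. Let $t=\sum_k\log|\mathcal W_k|+8\log m$. Since $\pi^2m\phi=n_km_k\phi_k$ for every $k$,
$$
\zeta^2:=\frac{t}{\pi^2m\phi}\le\frac{C\log m}{n_*}\le\frac C{C_0}.
$$

Let $y=\operatorname{vec}(\mathcal T+\xi)$ and $y'=\operatorname{vec}(\mathcal T+\xi')$ be the unmasked versions of the two folds. Their joint covariance has spectral norm at most $C\phi$. From $\pi^2m\phi\ge1$ and Condition 3.2 we get $\phi\le m^{1-2\alpha}$. By Lemma S.2, both vectors are regular in the sense of §S.2, with probability at least $1-2m^{-8}$.

Each candidate $W$ has at most $C\phi$ nonzero entries in each row. Hence $\|W\|_2\le C\phi$ and $\|W\|_F^2\le Cm\phi$. Apply Lemma S.1 to $\Phi(W)-y^\top Wy'$ and Lemma S.6(a) to $y^\top Wy'-\langle W,\Sigma\rangle$. By a union bound, with probability at least $1-Cm^{-8}$ all candidates satisfy
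$$
|\Phi(W)-\langle W,\Sigma\rangle|\le C\pi^{-2}\big(\sqrt{\pi^2m\phi\,t}+t\big)+C\phi\big(\sqrt{m\phi\,t}+\phi t\big)\le Cm\phi(\zeta+\zeta^2).
$$
The last step uses $\pi\phi\le1$. For large $C_0$, the right side is at most $\frac14(2L)^{-K}m\phi$.

By (S.1), the matrix $\operatorname{sign}(\eta(R_k))$ lies in $\mathcal W_k$, and its inner product with $\Sigma_k$ is at least $m_k\phi_k/(2L)$. The maximizer of $\Phi$ therefore satisfies
$$\prod_k\langle W_k,\Sigma_k\rangle\ge\tfrac12(2L)^{-K}m\phi .$$
Each factor is at most $Lm_k\phi_k$ in absolute value. Hence each is at least $c_0m_k\phi_k$ in absolute value. ∎

**Proof of Theorem 4.1:** Let $P_e$ and $P_0$ be the laws of the data under $\Sigma_k^e$ and $A\oplus I$. Write $e=\{i,j\}$ and $\Psi=\Sigma_{-k}$. Let $S$ and $S'$ be the observed positions in slices $i$ and $j$.

Under both laws these two slices are independent of the others, and only their cross-covariance differs. Put $B=\Psi_{SS}^{-1/2}\Psi_{SS'}\Psi_{S'S'}^{-1/2}$. Then $\|B\|_2\le1$ by the Cauchy–Schwarz inequality. Given $\mathcal O$, the Kullback–Leibler divergence of $P_e$ from $P_0$ equals
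$$
-\tfrac12\log\det(I-\tau^2BB^\top)\le\tau^2\|B\|_F^2\le\tau^2L^{2K}\|\Psi_{SS'}\|_F^2 .
$$
The sets $S$ and $S'$ are independent, so $\mathbb E\|\Psi_{SS'}\|_F^2=\pi^2\|\Psi\|_F^2\le L^Kn_k$.

There are at least $m_k\ge10$ pairs $e$. By Fano's inequality [4], the average error probability is at least $1-(L^{3K}\tau^2n_k+\log2)/\log m_k$. This is at least $1/2$ for small $c$. ∎

**Proof of Theorem 4.2:** We construct a random variable $u$ that has the same inner product as $x$ with every estimator in the class, and then bound its norm.

*Step 1: a bounded signal.* Write $z_j$ for the labels of mode $j$, whether known or random. For $J\subseteq[K]$, let $w_J=\rho^{|J|}(1-\rho)^{K-|J|}$. Expanding the Kronecker product shows that we may take
$$
\mathcal T_a=\sum_{J\subseteq[K]}\sqrt{w_J}\;g^J\big((z_j(a_j))_{j\in J},\,(a_j)_{j\notin J}\big),
$$
where all the $g^J(\cdot)$ are independent standard normal variables. Note that $w_\emptyset\ge1/2$. Write $y_a=\mathcal T_a/\sqrt{w_\emptyset}=X_a+g^\emptyset(a)$.

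Let $G$ be the event that $|g^J(\cdot)|\le\sqrt{10\log m}$ for all $J\neq\emptyset$ and all arguments. It involves at most $2^Km$ variables, so $\mathbb P(G^c)\le m^{-3}$. Therefore
$$\mathbb E(f-x)^2\ge(1-m^{-3})\,\mathbb E[(f-x)^2\mid G].$$
Until the end of Step 4 we condition on $G$. The variables $g^J(\cdot)$ with $J\ne\emptyset$ remain i.i.d., and they remain independent of the labels, of $g^\emptyset$ and of $\mathcal O$. Moreover $|X_a|\le\beta$, where $\beta^2=20\cdot4^K\rho\log m$.

*Step 2: the certificate.* Let $\nu$ be the standard normal law and put $\ell_a(t)=\exp(tX_a-X_a^2/2)$. Given the labels and $X$, the $y_a$ are independent with densities $\ell_a$ relative to $\nu$. For a set $U$ of cells and $t\in\mathbb R^U$, define
$$
\kappa_U(t)=\operatorname{Cum}\big(x,(\ell_a(t_a))_{a\in U}\big),\qquad u_U=\frac{\kappa_U(y_U)}{\prod_{a\in U}\ell_a(y_a)} .
$$
In particular, $u_\emptyset=\mathbb Ex$. The bound (S.3) below shows that each $u_U$ is square-integrable.

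Since $\int\ell_a\,d\nu=1$, Lemma S.7(b) gives $\int\kappa_U(t)\,\nu(dt_a)=0$ for $a\in U$. Thus $u_U$ has conditional mean zero when any one $y_a$ with $a\in U$ is integrated out. It follows that the $u_U$ are mutually orthogonal, and that $\mathbb E[u_Uf_V(y_V)]=0$ unless $U\subseteq V$.

Fix $\mathcal O$ and let $u=\sum_{U\subseteq\mathcal O,\,|U|\le D}u_U$. For $V\subseteq\mathcal O$ with $|V|\le D$, Lemma S.7(c) gives
$$
\mathbb E[uf_V]=\int f_V\sum_{U\subseteq V}\kappa_U\,\mathbb E\Big[\prod_{a\in V\setminus U}\ell_a\Big]d\nu^V=\int f_V\,\mathbb E\Big[x\prod_{a\in V}\ell_a\Big]d\nu^V=\mathbb E[xf_V].
$$
Hence $\mathbb E(f-x)^2=\mathbb Ex^2-2\mathbb E[uf]+\mathbb Ef^2\ge\mathbb Ex^2-\mathbb Eu^2$. Averaging over $\mathcal O$ gives
$$
\mathbb E(f-x)^2\ge\operatorname{Var}(x)-\sum_{1\le|U|\le D}\pi^{|U|}\,\mathbb Eu_U^2 .\tag{S.2}
$$

*Step 3: conditioning on the labels.* For a set $V$ of cells, let $I_V$ indicate that all $a\in V$ have the same label vector $(z_j(a_j))_{j\le K}$.

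Cells with different label vectors share no variable $g^J(\cdot)$. When $I_V=1$, two cells of $V$ share the variable $g^J(\cdot)$ exactly when their indices agree outside $J$. In that case the conditional law of $(X_a)_{a\in V}$ does not depend on the labels. Consequently
$$
\operatorname{Cum}\big((\ell_a(t_a))_{a\in V}\mid z\big)=I_V\,\mu_V(t_V)
$$
for a deterministic function $\mu_V$. Since $0\le\ell_a(t)\le e^{\beta|t|}$, Lemma S.7(a) gives $|\mu_V|\le|V|^{|V|}\prod_{a\in V}e^{\beta|t_a|}$.

The variable $x$ is a function of the labels, and $I_V=1$ when $|V|=1$. By Lemma S.7(b) and (d),
$$
\kappa_U=\sum_{\{V_1,\dots,V_d\}}\operatorname{Cum}(x,I_{V_1},\dots,I_{V_d})\prod_{s=1}^d\mu_{V_s},
$$
where the sum runs over the partitions of $U$ without singletons. With $v=|U|$, there are at most $v^v$ such partitions. We also have $1/\ell_a(t)\le e^{\beta|t|+\beta^2/2}$ and $\int e^{3\beta|t|+\beta^2/2}\,\nu(dt)\le2e^{5\beta^2}$. The Cauchy–Schwarz inequality now yields
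$$
\mathbb Eu_U^2=\int\kappa_U^2\,\mathbb E\Big[\prod_{a\in U}\ell_a^{-1}\Big]d\nu^U\le\big(2e^{5\beta^2}v^3\big)^v\sum_{\{V_1,\dots,V_d\}}\operatorname{Cum}(x,I_{V_1},\dots,I_{V_d})^2 .\tag{S.3}
$$

*Step 4: summation.* By (S.3) and Lemma S.4, the sum in (S.2) is at most $h_l^{-2}\sum_{v=2}^D\gamma^v$, where
$$
\gamma=2\cdot10^K(D+2)^{K+6}\,m^{100\cdot4^K\rho}\sqrt{n_k^<}\ \le\ C_K\,m^{\varepsilon/8+\varepsilon/8-\varepsilon/2}.
$$
For large $m$ we have $\gamma\le1/2$, so the sum is at most $2\gamma^2h_l^{-2}$. Removing the conditioning on $G$ costs at most $m^{-3}\le m^{-1}h_l^{-2}$. Since $\mathbb Ex=1/h_l$, the theorem follows. ∎

**Proof of Corollary 4.3:** For the upper bounds, discard entries at random until $M$ equals the stated threshold. Condition 3.2 then holds. Theorem 3.4, respectively Theorem 3.3(i), gives an error below $\rho/2$. Thresholding $\widehat R_k$ at $\rho/2$ recovers the graph.

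The lower bound in (i) is Theorem 4.1 with $\tau=\rho$, applied to a mode with $n_k=n_*$.

In (iii), $\min_kn_k^<\le m^{-\varepsilon}$. The squared sizes of the random clusters sum to at least $m_j^2/h_j\ge m_j\phi_j/2$. Each size is binomial with mean at most $\phi_j$. It exceeds $10\phi_j$ with probability at most $(e/10)^{10\phi_j}\le m^{-13}$. A union bound completes the proof. ∎

## S.2 Proof of Key Lemmas

Put $c_1=\alpha/400$. For $N\le m$, call $y\in\mathbb R^N$ *regular* if $\max_ay_a^2\le40\log m$ and $\sum_ae^{c_1y_a^2}\le3N$. The first lemma controls the randomness of the masks. Its tail is strong enough for a union bound over all candidates in (2.2).

**Lemma S.1.** Let $y,y'\in\mathbb R^N$ be fixed and regular. Let $W$ be symmetric, with entries in $[-1,1]$ and at most $s$ nonzero entries in each row, where $qs\le m^{-\alpha/2}$. Let $\delta,\delta'$ be independent vectors of i.i.d. Bernoulli$(q)$ variables. Put
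$$
g_b=\mathbf 1\Big\{\sum_{a:W_{ab}\ne0}\delta_a\le r_0\Big\}\sum_a\delta_aW_{ab}y_ay'_b,\qquad Z=\sum_b\delta_b'g_b,\qquad\sigma^2=q^2Ns .
$$
Then, for $t\ge1$,
$$\mathbb P\big\{|Z-q^2y^\top Wy'|>C(\sigma\sqrt t+t)\big\}\le2e^{-t}.$$
Moreover, all the indicators equal one with probability at least $1-m^{-11}$.

**Proof of Lemma S.1:** Write $B_{ab}=W_{ab}y_ay'_b$. Among $s$ given cells, at least $r_0$ are sampled with probability at most $(qs)^{r_0}\le m^{-12}$. This proves the last claim. Conditioning on $\delta_a=1$, it also gives
$$|\mathbb EZ-q^2y^\top Wy'|\le m^{-12}q^2\sum_{a,b}|B_{ab}|\le1 .$$
By the Chernoff bound, it remains to show that $\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\le C\theta^2\sigma^2$ for $|\theta|\le\theta_0:=c_1/(2r_0)$.

Integrating over $\delta'$ gives
$$
\mathbb E[e^{\theta Z}\mid\delta]\le e^{f(\delta)},\qquad f(\delta)=q\sum_b(e^{\theta g_b}-1).
$$
We have $|g_b|\le40r_0\log m$, and hence $|e^{\theta g_b}-1|\le|\theta||g_b|e^{\theta_0|g_b|}\le|\theta|m^{\alpha/8}$. Changing one $\delta_a$ affects at most $s$ of the $g_b$. It therefore changes $f$ by at most $H=2qs|\theta|m^{\alpha/8}\le1$. Also $qNH^2=4\theta^2\sigma^2\,qs\,m^{\alpha/4}\le\theta^2\sigma^2$. By Lemma S.5 and the inequality $e^x-1\le x+x^2e^{|x|}$,
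$$
\log\mathbb Ee^{\theta Z}\le\mathbb Ef+\theta^2\sigma^2\le\theta\,\mathbb EZ+\theta^2q\sum_b\mathbb E\big[g_b^2e^{\theta_0|g_b|}\big]+\theta^2\sigma^2 .
$$
Finally, $|g_b|\le r_0\max_a\delta_a|B_{ab}|$ and $|B_{ab}|\le\max(y_a^2,y_b'^2)$. Thus
$$
g_b^2e^{\theta_0|g_b|}\le C\sum_{a:W_{ab}\ne0}\delta_a\big(e^{c_1y_a^2}+e^{c_1y_b'^2}\big).
$$
By regularity, $q\sum_b\mathbb E[g_b^2e^{\theta_0|g_b|}]\le6Cq^2sN=6C\sigma^2$. ∎

**Lemma S.2.** Let $y\sim{\rm N}(0,\Gamma)$ in $\mathbb R^N$, where $N\le m$, $\Gamma_{aa}\le2$ and $\|\Gamma\|_2\le Nm^{-\alpha}$. Then $y$ is regular with probability at least $1-m^{-8}$.

**Proof of Lemma S.2:** The bound on the maximum fails with probability at most $2m^{-9}$. Consider the sum $\sum_a\exp\{c_1\min(y_a^2,40\log m)\}$. Its mean is at most $2N$, and each summand is $m^{\alpha/4}$-Lipschitz in $y_a$. As a function of the underlying standard normal vector, the sum has Lipschitz constant at most $m^{\alpha/4}(N\|\Gamma\|_2)^{1/2}\le Nm^{-\alpha/4}$. By Lemma S.6(b), it exceeds $3N$ with probability at most $\exp(-m^{\alpha/2}/2)$. ∎

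The next lemma analyzes one update. The weights were computed from the same tensor, so fresh masks do not make them independent of the new data. We remove this dependence by a coupling.

**Lemma S.3.** Assume Conditions 3.1 and 3.2, and consider an update of mode $k$. Fix $\psi_j\in\{1,\phi_j\}$ for $j\neq k$. Put $\psi=\prod_{j\ne k}\psi_j$, and suppose $n:=\pi^2N_k\psi\ge C_0\log m$. Outside an event of probability $Cm^{-6}$, the following hold whenever the current weights have levels $\psi_j$.

(a) $\|\widehat R_k-R_k\|_\infty\le C\sqrt{\log m/n}+m^{-\alpha/4}$.

(b) Suppose in addition that, for all $j\ne k$, $\psi_j=\phi_j$ and $W_j=\eta(\widehat R_j)$ with $\|\widehat R_j-R_j\|_\infty\le E\le\lambda/2$. Then the last term in (a) can be replaced by $m^{-\alpha/4}E$.

The constant $C$ does not depend on $C_0$.

**Proof of Lemma S.3:** Write $N=N_k$. Since $\pi^2N\phi_{-k}\ge1$, Condition 3.2 gives
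$$
\phi_{-k}\le Nm^{-2\alpha}.\tag{S.4}
$$
Let $\mathcal F$ be the $\sigma$-field generated by the earlier folds. The weights are $\mathcal F$-measurable. Fix $i,i'\in[m_k]$. Let $y$ be slice $i$ of $\mathcal T+\xi$ and $y'$ be slice $i'$ of $\mathcal T+\xi'$, where $\xi,\xi'$ belong to the two new folds. Their joint covariance has spectral norm at most $C\phi_{-k}$. Each bound below fails with probability at most $Cm^{-8}$, and we finish with a union bound over $(i,i')$.

*The masks.* By (S.4) and Lemma S.2, $y$ and $y'$ are regular. The new masks are independent of $(\mathcal F,y,y')$. Apply Lemma S.1 with $s=(8L^4)^{K-1}\psi$ and $t=8\log m$. Before symmetrization,
$$
\big|[\widehat S_k]_{ii'}-y^\top W_{-k}y'\big|\le CN\psi\sqrt{\log m/n}.\tag{S.5}
$$

*Fixed weights.* Define the linear functional $Q(V)=y^\top Vy'-[\Sigma_k]_{ii'}\langle V,\Sigma_{-k}\rangle$. Let $V$ be deterministic, with $\|V\|_F^2\le CN\psi$ and $\|V\|_2\le C\psi$. Lemma S.6(a) and $\pi\phi_{-k}\le1$ give
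$$
|Q(V)|\le C\phi_{-k}\big(\sqrt{N\psi\log m}+\psi\log m\big)\le CN\psi\sqrt{\log m/n}.\tag{S.6}
$$

*Adapted weights.* Let $S$ list the cells sampled in the earlier folds, with multiplicity. Put $\mu=\mathbb E[\mathcal T\mid\mathcal F]$. Given $S$, the tensor $\mu$ is centered Gaussian with covariance
$$
\Lambda=\Sigma_{\cdot S}(\Sigma_{SS}+I)^{-1}\Sigma_{S\cdot}\preceq\Sigma_{\cdot S}\Sigma_{S\cdot}.
$$
This inequality is where the added noise is used.

The trace of $\Lambda$ over slice $i$ is thus at most $\sum_{b\in S}\omega_b$, where $\omega_b=\sum_{a:a_k=i}\Sigma_{ab}^2$. We have $\omega_b\le C\phi_{-k}$, and the sum of $\omega_b$ over all cells is at most $CN\phi$. By Bernstein's inequality and (S.4), the trace is at most
$$C(\pi\phi N+\phi_{-k}\log m)\le CNm^{-\alpha}.$$
The same bound holds for slice $i'$.

Given $S$, draw $\tilde\mu\sim{\rm N}(0,\Lambda)$ independently of everything else, and put $\widetilde{\mathcal T}=\mathcal T-\mu+\tilde\mu$. Conditionally on $\mathcal F$, this tensor has law ${\rm N}(0,\Sigma)$. Define $\tilde y,\tilde y'$ and $\widetilde Q$ from it, using the same $\xi,\xi'$. Then (S.6) holds for $\widetilde Q(V)$ when $V$ is $\mathcal F$-measurable and obeys the same norm bounds.

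Given $S$, the difference $y-\tilde y$ is centered Gaussian, and its covariance has trace at most $CNm^{-\alpha}$. By Lemma S.6(b), $\|y-\tilde y\|_2^2\le CNm^{-\alpha}\log m$. The same holds for $y'-\tilde y'$. By regularity, $\|y\|_2^2$ and $\|y'\|_2^2$ are at most $40N\log m$. Therefore
$$
|Q(V)-\widetilde Q(V)|\le C\|V\|_2\,Nm^{-\alpha/2}\log m .\tag{S.7}
$$

*Conclusion.* Let $V_0=0$ in case (a) and $V_0=\bigotimes_{j\ne k}\eta(R_j)$ in case (b). Write $Q(W_{-k})=Q(V_0)+Q(W_{-k}-V_0)$. Since $|\langle W_{-k},\Sigma_{-k}\rangle|\ge cN\psi$, the bounds (S.5)–(S.7) give
$$
\Big\|\frac{\widehat S_k}{\langle W_{-k},\Sigma_{-k}\rangle}-\Sigma_k\Big\|_\infty\le C\sqrt{\frac{\log m}n}+Cm^{-\alpha/2}\log m\;\frac{\|W_{-k}-V_0\|_2}{\psi}.
$$
In case (a), the last ratio is at most $C$. In case (b), $\eta$ is 1-Lipschitz, so (S.1) gives $\|W_j-\eta(R_j)\|_2\le16L^4\phi_jE$. Replacing one Kronecker factor at a time then bounds the ratio by $CE$.

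Symmetrization preserves the displayed bound. The diagonal of $\Sigma_k$ is at least $1/L$, so the normalization in Algorithm 1 multiplies the error by at most a constant. Finally, $Cm^{-\alpha/2}\log m\le m^{-\alpha/4}$ for large $m$. ∎

The last key lemma is the count that produces $n_k^<$.

**Lemma S.4.** In the setting of Theorem 4.2, for $v\ge2$,
$$
\pi^v\sum_{|U|=v}\ \sum_{\{V_1,\dots,V_d\}}\operatorname{Cum}(x,I_{V_1},\dots,I_{V_d})^2\le h_l^{-2}\Big(10^K(v+2)^{K+3}\sqrt{n_k^<}\Big)^v ,
$$
where the inner sum runs over the partitions of $U$ without singletons.

**Proof of Lemma S.4:** We sum over ordered tuples $(a^1,\dots,a^v)$ of cells, which can only increase the total. The *pattern* of a term records the partition and, for each $j\ge k$, the equalities among $a_j^1,\dots,a_j^v$. For $j=l$ it also records which of these indices equal $1$ and which equal $2$. There are at most $(v+2)^{(K+1)v}$ patterns. Fix one, with $d\le v/2$ parts.

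For $j\ge k$, form a graph $G_j$ on the distinct mode-$j$ indices that occur. Join two indices if they occur in a common part $V_s$. To $G_l$ add the vertices $1,2$ and the edge between them. Let $v_j$ be the number of vertices of $G_j$. Let $r_j$ be its rank, that is, $v_j$ minus the number of components. Put $d_j=v_j-r_j$ for $j\ne l$, and $d_l=v_l-r_l-1$.

*Size of a cumulant.* The labels of mode $j$ are constant on each component of a graph of rank $r$ with probability $h_j^{-r}$. Rank is subadditive under unions of graphs. Hence every product of moments in Lemma S.7(a) is at most $\prod_{j\ge k}h_j^{-r_j}$. Since $d+1\le v$,
$$
|\operatorname{Cum}(x,I_{V_1},\dots,I_{V_d})|\le v^v\prod_{j\ge k}h_j^{-r_j}.
$$

*Number of tuples.* In a known mode $j<k$, the cumulant vanishes unless the indices of each part lie in a single cluster. This leaves at most $m_j^d(10\phi_j)^{v-d}$ choices. In a mode $j\ge k$ there are at most $m_j^{v_j}$ choices, and at most $m_l^{v_l-2}$ when $j=l$. Because $h_j^2\ge m_j$ and $r_l\ge1$,
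$$
m_j^{v_j}h_j^{-2r_j}\le m_j^{d_j}\quad(j\ne l),\qquad m_l^{v_l-2}h_l^{-2r_l}\le m_l^{d_l}h_l^{-2}.
$$

*Connectivity.* Consider the $d+1$ objects $x,V_1,\dots,V_d$. Mode $j\ge k$ groups them by the components of $G_j$, with $x$ alone when $j\ne l$. This gives $d_j+1$ groups, which can be formed using $d-d_j\ge0$ links between objects.

Suppose the links of all modes together leave the objects disconnected. Then the arguments of the cumulant split into two families that depend on disjoint sets of random labels, and the cumulant is zero. For a nonzero term we therefore have $\sum_{j\ge k}(d-d_j)\ge d$. Since $m_j\ge m_k$ for $j\ge k$,
$$
\prod_{j\ge k}m_j^{d_j}\le m_k^{-d}\prod_{j\ge k}m_j^d .
$$

Combining these bounds, the pattern contributes at most
$$
h_l^{-2}v^{2v}10^{Kv}\,\pi^vN_k^d\,\phi_{<k}^{\,v-d}=h_l^{-2}v^{2v}10^{Kv}\,(n_k^<)^d(\pi\phi_{<k})^{v-2d}.
$$
As $\phi_{<k}\le N_k$, we have $(\pi\phi_{<k})^2\le n_k^<$. The product of the last two factors is thus at most $(n_k^<)^{v/2}$. Summing over the patterns proves the lemma. ∎

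## S.3 Auxiliary Lemmas

**Lemma S.5.** Let $f$ be a function of $N$ independent Bernoulli$(q)$ variables. Suppose that changing one variable changes $f$ by at most $H\le1$. Then $\log\mathbb Ee^f\le\mathbb Ef+qNH^2$.

**Proof of Lemma S.5:** The increments of the Doob martingale have the form $(\delta_a-q)\Delta_a$, where $\Delta_a$ is predictable and $|\Delta_a|\le H$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to each increment. ∎

**Lemma S.6** ([8, 18, 2]). Let $t>0$.

(a) If $(y,y')$ is centered Gaussian with joint covariance $\Gamma$, and $V$ is a fixed matrix, then with probability at least $1-2e^{-t}$,
$$|y^\top Vy'-\mathbb E\,y^\top Vy'|\le C\|\Gamma\|_2\big(\|V\|_F\sqrt t+\|V\|_2\,t\big).$$

(b) An $H$-Lipschitz function of a standard normal vector exceeds its mean by more than $H\sqrt{2t}$ with probability at most $e^{-t}$.

**Lemma S.7** ([3, 21]). Joint cumulants of bounded random variables have the following properties.

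(a) $\operatorname{Cum}(Y_1,\dots,Y_r)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\mathbb E\prod_{i\in B}Y_i$, where $\mathcal P$ runs over the partitions of $[r]$. The absolute values of the coefficients sum to at most $r^r$.

(b) Cumulants are multilinear. They vanish if the arguments split into two nonempty independent families. In particular, they vanish if $r\ge2$ and one argument is constant.

(c) $\mathbb E\big[x\prod_{i\in V}Y_i\big]=\sum_{U\subseteq V}\operatorname{Cum}\big(x,(Y_i)_{i\in U}\big)\,\mathbb E\prod_{i\in V\setminus U}Y_i$.

(d) For any random element $z$,
$$\operatorname{Cum}(Y_1,\dots,Y_r)=\sum_{\mathcal P}\operatorname{Cum}\Big(\big(\operatorname{Cum}((Y_i)_{i\in B}\mid z)\big)_{B\in\mathcal P}\Big).$$
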